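# Optimal Positive Semidefinite Covariance for Manifold-valued Random Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal components, regression and graphical models need the covariances of several variables to form a positive semidefinite matrix. On a Riemannian manifold, the covariance defined by parallel transport between Fréchet means loses this property wherever there is curvature. We classify the covariances that keep it and determine how much correlation they must give up as the means separate. On every compact manifold, the least rate of loss is given by an eigenvalue problem for the connection Laplacian. We compute this rate, with an explicit optimal covariance, for spheres, Kendall's planar shape spaces, hyperbolic spaces and symmetric positive definite (SPD) matrices. For $m\times m$ SPD matrices with $m\ge3$, the least rate among isometry-invariant covariances is $(m+3)/(16(m+1))$. It is attained by a covariance built from the angular central Gaussian distribution, which for $m\ge4$ is the only optimum unaffected by rescaling one variable. These covariances have no footpoint or tuning parameter, and their sample matrices are always positive semidefinite.

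## 1 Introduction

A covariance is rarely used alone. One observes the shapes of several organs, or connectivity matrices at several times, and assembles the pairwise covariances into a matrix. Eigenvalues of this matrix are read as explained variances and Schur complements as residual variances. Both readings require it to be positive semidefinite (PSD).

Soto et al. (2026) compare two manifold-valued random objects by transporting their fluctuations along the geodesic between their Fréchet means. Their covariance is intrinsic, extends the Fréchet variance and gives a correlation in $[-1,1]$. They propose regression and principal component analysis as applications. A difficulty appears as soon as there are three objects. On the sphere, $X_1$ can be perfectly correlated with $X_2$, and $X_2$ with $X_3$, while $X_1$ and $X_3$ are uncorrelated. The correlation matrix then has the eigenvalue $1-\sqrt2$.

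We therefore ask which covariances always give PSD matrices, and which of them is closest to parallel transport. We obtain the following answers:

1. we derive from three axioms the form of every PSD covariance, and show that sectional curvature bounds its distance from parallel transport (Theorems 3.2 and 3.4);
2. we give an exact formula for the least attenuation of correlation on every compact manifold, and a lower bound with a rigid equality case on noncompact symmetric spaces (Theorems 3.5 and 3.6);
3. we solve the problem explicitly on all three spaces studied by Soto et al. and on hyperbolic space. The main case is the SPD manifold (Theorem 4.2).

## 2 Background

We fix notation and then review earlier work. Standard facts on symmetric spaces are taken from Helgason (1978).

### 2.1 Riemannian Geometry

Let $(\mathcal M,g)$ be complete and connected, of dimension $d\ge2$. When $q$ is outside the cut locus of $p$, $\Gamma_p^q$ is parallel transport along the minimizing geodesic. We use $R(u,w)=[\nabla_u,\nabla_w]-\nabla_{[u,w]}$, so that $\sec(u,w)=\langle R(u,w)w,u\rangle$ for orthonormal $u,w$. Hilbert spaces are real.

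Random variables are defined on $[0,1]$ with Lebesgue measure. A *random object* is an $\mathcal M$-valued variable $X$ with finite Fréchet variance $\sigma_X^2$ and a unique Fréchet mean $\mu$, such that $\log_\mu X$ is almost surely defined and centered. The mean of $Y$ is written $\nu$. Each $p$ has an $\epsilon_p>0$ with the following property: if $U\in T_p\mathcal M$ is a centered random vector with $|U|<\epsilon_p$, then $\exp_pU$ is a random object with mean $p$ and logarithm $U$ (Karcher, 1977).

We call $X$ *isotropic* if $\mathbb E[\log_\mu X\otimes\log_\mu X]$ is a positive multiple of the identity. If $|\log_\mu X|<\min(\epsilon_\mu,\epsilon_\nu)$, its *translate* to $\nu$ is $\exp_\nu(\Gamma_\mu^\nu\log_\mu X)$.

### 2.2 Related Literature - Covariance

Pennec (2006) defines the covariance of one object in the tangent space at its mean. Transport extends this to two means.

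**Definition 2.1** (Soto et al., 2026). The transport covariance and correlation are
$$\mathrm{Cov}_{X,Y}=\mathbb E\langle\Gamma_\mu^\nu\log_\mu X,\log_\nu Y\rangle,\qquad \mathcal R_{X,Y}=\mathrm{Cov}_{X,Y}/(\sigma_X\sigma_Y).$$

**Proposition 2.2.** *If the curvature is nonzero at $p$, there are three random objects, supported arbitrarily near $p$, whose transport correlation matrix is not PSD.*

The transport construction of Petersen and Müller (2019) avoids this problem because one-dimensional Wasserstein space is flat. The metric covariance of Dubey and Müller (2020) is PSD when the squared distance has negative type, which for a Riemannian distance forces flatness (Feragen et al., 2015).

Other definitions secure positivity in other ways. Abuqrais and Pigoli (2024) obtain it when one footpoint serves all variables, but the result depends on that point. Fout and Fosdick (2023) use only distances to the means and so discard direction. Hartmann et al. (2026) work with heat-kernel features at a chosen scale. Lin and Yao (2019) keep operators between distinct tangent spaces, so a signed scalar summary still requires a way to compare those spaces.

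### 2.3 Related Literature - Kernels and Immersions

PSD kernels on tangent bundles describe Gaussian vector fields. Hutchinson et al. (2021) build them from isometric embeddings, and Robert-Nicoud et al. (2024) from Laplacian eigenfields. The associated bundle embeddings go back to Narasimhan and Ramanan (1961), and their Gauss equation underlies curvature inequalities in quantum geometry (Oancea et al., 2025). Petrunin (2023) uses the Gauss equation to minimize the normal curvature of tori.

Our compact formula is a vector-field analogue of the duality between embeddings and first eigenvalues studied by Nayatani (2025). Our noncompact bound uses the two curvature contractions of Matsushima (1962), familiar from superrigidity and property (T) (Mok et al., 1993; Pansu, 1998). We combine them into a sum of squares that is sharp on SPD matrices, and we determine its equality case. The angular central Gaussian family (Tyler, 1987) and the invariant Hilbertian distances on hyperbolic space (Faraut and Harzallah, 1974) are classical. What we establish is the optimality of the covariances they induce.

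## 3 Optimal Positive Semidefinite Covariance

Appendix A proves Proposition 2.2 and the results of Sections 3.1 and 3.2. Appendices B and D treat Sections 3.3 and 3.4.

### 3.1 Valid Covariances

We prescribe the covariance only where no transport is needed.

**Definition 3.1** (Valid covariance). A symmetric real function $C$ of pairs of random objects is *valid* if:

- (C1) $C(X,Y)$ depends only on the joint law of $(X,Y)$;
- (C2) every finite matrix $(C(X_a,X_b))_{a,b}$ is PSD;
- (C3) $C(X,Y)=\mathbb E\langle\log_\mu X,\log_\mu Y\rangle$ whenever $\mu=\nu$.

It is *intrinsic* if $C(\varphi X,\varphi Y)=C(X,Y)$ for every isometry $\varphi$. Its correlation is $\mathcal R^C_{X,Y}=C(X,Y)/(\sigma_X\sigma_Y)$.

**Theorem 3.2** (Representation). *A function $C$ is valid if and only if there are a Hilbert space $\mathcal H$ and linear isometries $\omega_p:T_p\mathcal M\to\mathcal H$ such that*
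$$C(X,Y)=\mathbb E\,K(\log_\mu X,\log_\nu Y),\qquad K(u,v)=\langle\omega_pu,\omega_qv\rangle$$
*for $u\in T_p\mathcal M$, $v\in T_q\mathcal M$. The kernel $K$ is determined by $C$, and it is invariant under isometries exactly when $C$ is intrinsic.*

Hence every valid covariance vanishes for independent objects and gives a correlation in $[-1,1]$. A smooth isometric immersion $F:\mathcal M\to\mathcal H$ yields an example, with $\omega=dF$, which we denote by $C_F$.

### 3.2 Attenuation

An isotropic object and its translate have transport correlation one. We measure how quickly a valid correlation departs from this value.

**Definition 3.3** (Attenuation and discrepancy). Let
$$\Lambda(C)=\sup_{\substack{X\text{ isotropic}\\Y\text{ a translate of }X}}\frac{1-\mathcal R^C_{X,Y}}{\mathrm{dist}(\mu,\nu)^2},\qquad D(C)=\sup_{X,Y}\frac{|\mathcal R^C_{X,Y}-\mathcal R_{X,Y}|}{\mathrm{dist}(\mu,\nu)^2}.$$
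Both suprema are over nondegenerate pairs with $\nu\ne\mu$ outside the cut locus of $\mu$.

Clearly $\Lambda\le D$. By Theorem 3.2, the correlation appearing in $\Lambda$ is
$$\chi(\mu,\nu)=\frac1d\operatorname{tr}(\omega_\mu^*\omega_\nu\Gamma_\mu^\nu)=1-\frac1{2d}\|\omega_\nu\Gamma_\mu^\nu-\omega_\mu\|_{\mathrm{HS}}^2.\tag{1}$$
More generally, $C(X,Y)=\chi(\mu,\nu)\mathrm{Cov}_{X,Y}$ whenever the transported cross-covariance matrix is a multiple of the identity. On $\mathbb R^d$, the usual covariance is the only valid one with $\Lambda=0$. Curvature makes some loss unavoidable.

**Theorem 3.4** (Curvature obstruction). *Every valid covariance satisfies $D(C)\ge\frac14\sup|\sec|$.*

Section 4 shows that the constant is sharp.

### 3.3 Optimal Covariances

For compact $\mathcal M$, normalize the volume measure to have mass one. Let $\mathcal A$ consist of pairs $(a,W)$ of smooth fields of symmetric endomorphisms with $a$ positive definite, $\int\operatorname{tr}a=d$ and $\int\operatorname{tr}W=0$. Let $\lambda(a,W)$ be the least eigenvalue of the form
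$$q_{a,W}(\xi)=\int\Big(\sum_{i,j}a_{ij}\langle\nabla_i\xi,\nabla_j\xi\rangle+\langle W\xi,\xi\rangle\Big)$$
on vector fields. Thus $\lambda(I,0)$ is the least eigenvalue of the connection Laplacian $\nabla^*\nabla$.

**Theorem 3.5** (Compact manifolds). *On every compact $\mathcal M$,*
$$\min_{C\text{ valid}}\Lambda(C)=\frac1{2d}\sup_{(a,W)\in\mathcal A}\lambda(a,W)<\infty,$$
*and an intrinsic covariance attains the minimum. If $\mathcal M$ is homogeneous with irreducible isotropy representation, the minimum is $\lambda(I,0)/(2d)$. It is then attained by*
$$K(u,v)=\frac dJ\sum_{b=1}^J\langle\xi_b(p),u\rangle\langle\xi_b(q),v\rangle,$$
*where $\xi_1,\dots,\xi_J$ is an orthonormal basis of the lowest eigenspace of $\nabla^*\nabla$.*

The second statement covers all compact irreducible symmetric spaces.

Now let $\mathcal M$ be an irreducible symmetric space of noncompact type, with $\mathrm{Ric}=-\rho g$. In an orthonormal frame, put $R_{ikjl}=\langle R(e_i,e_k)e_j,e_l\rangle$ and $|R|^2=\sum R_{ikjl}^2$. Define an operator on bilinear forms by
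$$(\Omega S)_{ij}=\sum_{k,l}R_{ikjl}S_{kl}.$$
Let $-\theta<0$ be its least eigenvalue on symmetric forms.

**Theorem 3.6** (Noncompact symmetric spaces). *Suppose $d\ge2(1+\rho/\theta)$, and set*
$$\gamma=\frac d{d-1-\rho/\theta},\qquad \beta=\frac{\gamma|R|^2}{2\theta d}-(\gamma-1)\rho.$$

1. *Every intrinsic valid covariance has $\Lambda(C)\ge\beta/(2d)$. So does every valid covariance with $D(C)<\infty$.*
2. *An intrinsic $C_F$ attains the bound if the trace-free part of the second fundamental form of $F$ lies in the $(-\theta)$-eigenspace of $\Omega$.*
3. *If $d>2(1+\rho/\theta)$, at most one intrinsic valid covariance attains the bound.*

### 3.4 Consistency and Asymptotic Normality

Given $n$ independent copies of $(X_1,\dots,X_J)$ and sample Fréchet means $\hat\mu_a$, define
$$\widehat C_{ab}=\frac1n\sum_{i=1}^nK(\log_{\hat\mu_a}X_{ai},\log_{\hat\mu_b}X_{bi}).$$
This is a Gram matrix, so it is PSD for every $n$. The plug-in argument of Soto et al. (2026) carries over, with no restriction on the separation of the means.

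**Proposition 3.7.** *Let $K$ be smooth. Suppose each $X_a$ has compact support avoiding the cut locus of $\mu_a$, and the Hessian $H_a$ of $\frac12\mathbb E\,\mathrm{dist}(\cdot,X_a)^2$ at $\mu_a$ is positive definite. Then $\widehat C_{ab}\to C(X_a,X_b)$ almost surely, and the errors multiplied by $\sqrt n$ converge jointly to a centered normal law.*

## 4 Examples

Table 1 collects the results of this section, which are proved in Appendix C. All kernels below are smooth. We write $r=\mathrm{dist}(\mu,\nu)$.

**Table 1.** Least attenuation and discrepancy of an intrinsic valid covariance.

| Space | Least $\Lambda$ | Least $D$ |
|---|---|---|
| Unit sphere $\mathbb S^d$ | $\dfrac1{2d}$ | $\dfrac14$ |
| $m\times m$ SPD matrices, $m\ge3$ | $\dfrac{m+3}{16(m+1)}$ | between $\dfrac18$ and $\dfrac7{16}$ |
| Planar shapes, $k\ge3$ landmarks | $\dfrac{k-1}{2(k-2)}$ | $1$ |
| Hyperbolic space $\mathbb H^d$ | $\dfrac{d-1}{2d}$ | $\dfrac{d-1}{d+2}$ |

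### 4.1 Sphere

**Proposition 4.1.** *On $\mathbb S^d\subset\mathbb R^{d+1}$, the ambient inner product $\mathbb E[(\log_\mu X)^\top\log_\nu Y]$ minimizes $\Lambda$ among all valid covariances, uniquely if $d\ge3$. The covariance $\cos^2(r/2)\,\mathrm{Cov}_{X,Y}$, taken to be zero for antipodal means, is valid and minimizes $D$. The minima are $1/(2d)$ and $1/4$.*

A single scalar factor therefore repairs the transport covariance on the sphere, at the least worst-case cost.

### 4.2 Symmetric Positive Definite Matrices

Give the SPD manifold $\mathcal P_m$ the affine invariant metric $\operatorname{tr}(P^{-1}UP^{-1}V)$. If $z\sim\mathcal N(0,P)$, then $z/|z|$ has the angular central Gaussian density
$$f_P(x)=(\det P)^{-1/2}(x^\top P^{-1}x)^{-m/2}$$
relative to the uniform law on $\mathbb S^{m-1}$. The Hellinger affinity of two such laws is a one-dimensional integral,
$$\phi(P,Q)=\int\sqrt{f_Pf_Q}=\frac1{B(\frac m4,\frac m4)}\int_0^\infty\frac{\det(tP)^{1/4}\det(Q)^{1/4}}{\det(tP+Q)^{1/2}}\,\frac{dt}t.\tag{2}$$
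For $U$ tangent at $P$ and $V$ tangent at $Q$, set
$$K^\star(U,V)=\frac{8(m+2)}m\,\partial_P\partial_Q\phi\,[U,V]+\frac1m\operatorname{tr}(P^{-1}U)\operatorname{tr}(Q^{-1}V).\tag{3}$$

**Theorem 4.2** (Optimal SPD covariance). *Let $m\ge3$. The kernel (3) defines an intrinsic valid covariance $C^\star$ with the following properties.*

1. *Every intrinsic valid covariance satisfies*
$$\Lambda(C)\ge\Lambda(C^\star)=\frac{m+3}{16(m+1)}\qquad\text{(Optimality)}.$$
2. *If $m\ge4$, every intrinsic minimizer agrees with $C^\star$ whenever $\det\mu=\det\nu$. Hence $C^\star$ is the only one satisfying $C(cX,Y)=C(X,Y)$ for all $c>0$ (Uniqueness).*
3. *All nondegenerate pairs satisfy $|\mathcal R^{C^\star}_{X,Y}-\mathcal R_{X,Y}|\le\frac7{16}r^2$ (Dimension-free accuracy).*

The average sectional curvature of $\mathcal P_m$ tends to zero as $m$ grows, yet the least attenuation stays above $1/16$. On the unit sphere it tends to zero.

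### 4.3 Kendall's Shape Space

Planar shapes with $k$ landmarks form $\mathbb CP^{k-2}$, with maximal sectional curvature $4$ (Kendall, 1984). Choose unit preshapes $z,w\in\mathbb C^{k-1}$ for the two means, aligned so that $w^*z=\cos r$. Let $U,V$ be the horizontal lifts of $\log_\mu X,\log_\nu Y$ at $z,w$.

**Proposition 4.3.** *The covariance $C(X,Y)=\cos r\cdot\operatorname{Re}\mathbb E[U^*V]$ is valid and intrinsic. It minimizes both $\Lambda$ and $D$ among all valid covariances, with values $(k-1)/(2(k-2))$ and $1$.*

### 4.4 Hyperbolic Space

On $\mathbb H^d$ with curvature $-1$, define $\psi$ by $\psi(0)=0$ and
$$\psi'(r)=d\,(\sinh r)^{1-d}\int_0^r(\sinh t)^{d-1}\,dt.$$

**Proposition 4.4.** *There is exactly one intrinsic valid covariance of least attenuation. Splitting vectors along and across the geodesic from $\mu$ to $\nu$, its kernel is*
$$K(u,\Gamma_\mu^\nu v)=\psi''(r)\langle u_\parallel,v_\parallel\rangle+\frac{\psi'(r)}{\sinh r}\langle u_\perp,v_\perp\rangle.$$
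*It has $\Lambda=(d-1)/(2d)$. It also minimizes $D$, with value $(d-1)/(d+2)$.*

For $d=2$ this covariance is $\cosh^{-2}(r/2)\,\mathrm{Cov}_{X,Y}$.

## 5 Discussion

Soto et al. (2026) observe that footpoint-based correlations shrink as the means separate, while the transport correlation does not. Some shrinkage is a necessary cost of positive semidefiniteness, and we have determined the least possible amount. Parallel transport remains a natural summary for one pair. The covariances of Section 4 apply when a whole matrix or covariance function is needed.

Our criteria are scaled by $r^2$, so they say little about very distant means. We have not determined the exact least discrepancy on $\mathcal P_m$, and we make no uniqueness claim for $m=3$. We also leave open which other noncompact symmetric spaces attain the bound of Theorem 3.6.

## References

- Abuqrais, M. and Pigoli, D. (2024). A Riemannian covariance for manifold-valued data. arXiv:2410.06164.
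- Bhattacharya, R. and Patrangenaru, V. (2003, 2005). Large sample theory of intrinsic and extrinsic sample means on manifolds, I and II. *Ann. Statist.* 31 and 33.
- Dolcetti, A. and Pertici, D. (2019). Differential properties of spaces of symmetric real matrices. *Rend. Semin. Mat. Univ. Politec. Torino* 77.
- Dubey, P. and Müller, H.-G. (2020). Functional models for time-varying random objects. *J. R. Stat. Soc. B* 82.
- Faraut, J. and Harzallah, K. (1974). Distances hilbertiennes invariantes sur un espace homogène. *Ann. Inst. Fourier* 24.
- Feragen, A., Lauze, F. and Hauberg, S. (2015). Geodesic exponential kernels: when curvature and linearity conflict. *CVPR*.
- Fout, A. and Fosdick, B. K. (2023). Fréchet covariance and MANOVA tests for random objects in multiple metric spaces. arXiv:2306.12066.
- Hartmann, L., Li, W. and Mio, W. (2026). Covariance and principal component analysis on Riemannian manifolds and graphs. arXiv:2609.15753.
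- Helgason, S. (1978). *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press.
- Hutchinson, M., Terenin, A., Borovitskiy, V., Takao, S., Teh, Y. W. and Deisenroth, M. P. (2021). Vector-valued Gaussian processes on Riemannian manifolds via gauge independent projected kernels. *NeurIPS*.
- Ikeda, A. and Taniguchi, Y. (1978). Spectra and eigenforms of the Laplacian on $S^n$ and $P^n(\mathbb C)$. *Osaka J. Math.* 15.
- Karcher, H. (1977). Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.* 30.
- Kendall, D. G. (1984). Shape manifolds, Procrustean metrics, and complex projective spaces. *Bull. London Math. Soc.* 16.
- Lin, Z. and Yao, F. (2019). Intrinsic Riemannian functional data analysis. *Ann. Statist.* 47.
- Matsushima, Y. (1962). On the first Betti number of compact quotient spaces of higher-dimensional symmetric spaces. *Ann. of Math.* 75.
- Mok, N., Siu, Y.-T. and Yeung, S.-K. (1993). Geometric superrigidity. *Invent. Math.* 113.
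- Narasimhan, M. S. and Ramanan, S. (1961). Existence of universal connections. *Amer. J. Math.* 83.
- Nayatani, S. (2025). First-eigenvalue maximization and inflation of maps. arXiv:2506.05681.
- Oancea, M. A., Mieling, T. B. and Palumbo, G. (2025). Quantum geometric tensors from sub-bundle geometry. arXiv:2503.17163.
- Pansu, P. (1998). Formules de Matsushima, de Garland et propriété (T) pour des groupes agissant sur des espaces symétriques ou des immeubles. *Bull. Soc. Math. France* 126.
- Pennec, X. (2006). Intrinsic statistics on Riemannian manifolds. *J. Math. Imaging Vision* 25.
- Petersen, A. and Müller, H.-G. (2019). Wasserstein covariance for multiple random densities. *Biometrika* 106.
- Petrunin, A. (2023). Gromov's tori are optimal. arXiv:2304.00886.
- Robert-Nicoud, D., Krause, A. and Borovitskiy, V. (2024). Intrinsic Gaussian vector fields on manifolds. *AISTATS*.
- Soto, C. J., Wang, C., Huang, Y. and Chen, X. (2026). Intrinsic Riemannian cross-covariance for manifold-valued random objects. arXiv:2606.10212.
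- Tyler, D. E. (1987). Statistical analysis for the angular central Gaussian distribution on the sphere. *Biometrika* 74.

## A Representation and Curvature Proofs

**Proof of Proposition 2.2.** Nonzero curvature gives arbitrarily small geodesic triangles $p_1p_2p_3$ near $p$ with holonomy $h\ne I$. Take a concentrated isotropic $X_1$ at $p_1$. Let $X_2$ be its translate to $p_2$, and $X_3$ the translate of $X_2$ to $p_3$. Then $\mathcal R_{X_1,X_2}=\mathcal R_{X_2,X_3}=1$, while $c=\mathcal R_{X_1,X_3}=\operatorname{tr}(h)/d<1$. The correlation matrix has determinant $-(1-c)^2<0$. The vertices of an octant of $\mathbb S^2$ give $c=0$, the example of Section 1. ∎

**Proof of Theorem 3.2.** The stated formula clearly satisfies (C1)–(C3). Conversely, (C2) and the Moore–Aronszajn theorem give a map $\Phi$ into a Hilbert space with $C(X,Y)=\langle\Phi(X),\Phi(Y)\rangle$.

Let $L_0^2$ denote the centered scalar variables of finite variance. On objects with mean $p$, the assignment $\log_pX\mapsto\Phi(X)$ preserves inner products, by (C3). It therefore extends to a linear isometry $J_p$ on the closed span of its domain. That domain contains every centered vector bounded by $\epsilon_p/2$, so the closed span is $L_0^2\otimes T_p\mathcal M$.

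Fix $u\in T_p\mathcal M$ and $v\in T_q\mathcal M$, and consider the bounded bilinear form $b(f,f')=\langle J_p(fu),J_q(f'v)\rangle$. For bounded $f,f'$ and small $\epsilon$,
$$b(f,f')=\epsilon^{-2}C\big(\exp_p(\epsilon fu),\exp_q(\epsilon f'v)\big).$$
Restrict $b$ to centered step functions on a uniform dyadic partition, and extend it by zero on constants. By (C1), it is invariant under permutations of the cells. Its matrix thus has constant diagonal and constant off-diagonal entries, so on centered step functions $b(f,f')$ is a multiple of $\mathbb E[ff']$.

The partitions are nested and their step functions are dense. Hence $b(f,f')=K(u,v)\mathbb E[ff']$ on all of $L_0^2$, for a single number $K(u,v)$. Put $\omega_pu=J_p(f_0u)$ for a fixed unit $f_0\in L_0^2$. Expanding the logarithms in bases gives the representation. The last display shows that $C$ determines $K$, which also proves the invariance claim. ∎

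We regard $\omega$ as an $\mathcal H$-valued one-form. Where it is differentiable, write $T(u,v)=(\nabla_u\omega)(v)$ and $|T(u,\cdot)|^2=\sum_j|T(u,e_j)|^2$. For $C_F$, the tensor $T$ is the second fundamental form of $F$.

**Lemma A.1.** *Let $C$ be valid, and let $u,v$ range over unit vectors.*

1. *If $\Lambda(C)<\infty$, then $\omega$ is locally Lipschitz and $|T(u,\cdot)|^2\le2d\Lambda(C)$ almost everywhere. For smooth $\omega$, $\sup|T(u,\cdot)|^2=2d\Lambda(C)$.*
2. *If $D(C)<\infty$, then $|T(u,v)|^2\le2D(C)$ almost everywhere. For $C_F$, $\sup|T(u,v)|^2=2D(C_F)$.*
3. *Suppose either that $D(C)<\infty$, or that $\mathcal M$ is symmetric, $C$ is intrinsic and $\Lambda(C)<\infty$. Then almost everywhere, in orthonormal frames,*
$$R_{ikjl}=\langle T_{kj},T_{il}\rangle-\langle T_{ij},T_{kl}\rangle.\tag{4}$$

*Proof.* Equation (1) gives the Lipschitz bound. We may then take $\mathcal H$ separable, and Rademacher's theorem for Hilbert-valued maps gives $T$ almost everywhere. Differentiating along geodesics proves the inequality in item 1. Integrating along them proves the converse.

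By Cauchy–Schwarz, with equality for suitable two-point objects,
$$D(C)=\sup_{p,q}\|\omega_p^*\omega_q\Gamma_p^q-I\|_{\mathrm{op}}\big/\mathrm{dist}(p,q)^2.$$
Thus $|\omega_q\Gamma_p^qv-\omega_pv|^2\le2D(C)\,\mathrm{dist}(p,q)^2$, giving the inequality in item 2. For the converse, let $a(t),b(t)$ be the images under $dF$ of parallel unit fields along a unit-speed geodesic. Since $b'(t)$ is normal,
$$\Big|\frac d{dt}\langle a(0),b(t)\rangle\Big|=|\langle a(0)-a(t),b'(t)\rangle|\le t\sup|T(u,v)|^2.$$
Integration completes item 2.

For item 3, $\langle\omega_pz,T(u,v)\rangle$ is the derivative at zero of $t\mapsto K(z,\Gamma_p^{\exp_p(tu)}v)$. In the first case this function is $\langle z,v\rangle+O(t^2)$. In the second it is even, by invariance under the geodesic symmetry at $p$. So $T$ is orthogonal to the image of $\omega_p$.

In local coordinates, let $a=\omega V$ and $b=\omega Z$ for smooth fields $V,Z$. Mollification gives the distributional identity
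$$\partial_i\langle\partial_ka,b\rangle-\partial_k\langle\partial_ia,b\rangle=\langle\partial_ka,\partial_ib\rangle-\langle\partial_ia,\partial_kb\rangle.$$
Insert the orthogonal decomposition $\partial_ia=\omega\nabla_iV+T(\partial_i,V)$, and likewise for $b$. The products of $\nabla V$ and $\nabla Z$ cancel, leaving (4). ∎

**Proof of Theorem 3.4.** We may assume $D(C)<\infty$. By Lemma A.1, each inner product in (4) is at most $2D(C)$ in absolute value. So $|\sec|\le4D(C)$ almost everywhere, and everywhere by continuity. ∎

## B Optimality Proofs

**Proof of Theorem 3.5.** Put $\ell=\sup\lambda(a,W)$. For a family of vector fields $(\xi_b)$, define pointwise
$$S=\sum_b\xi_b\otimes\xi_b,\qquad G_{ij}=\sum_b\langle\nabla_i\xi_b,\nabla_j\xi_b\rangle.$$
Then
$$\sum_bq_{a,W}(\xi_b)=\int\big(\operatorname{tr}(aG)+\operatorname{tr}(WS)\big).\tag{5}$$

*Lower bound.* Let $\Lambda(C)<\infty$, and let $\xi_b$ be the coordinates of $\omega$ in an orthonormal basis of $\mathcal H$. Then $S=I$ and $G\preceq2d\Lambda(C)I$. The left side of (5) is at least $d\lambda(a,W)$, and the right side is at most $2d^2\Lambda(C)$. Hence $\ell\le2d\Lambda(C)$. Applying this to a Nash embedding shows that $\ell<\infty$.

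*Attainment.* Let $\mathcal D$ be the convex set of positive operators $A=\sum_b\langle\xi_b,\cdot\rangle_{L^2}\,\xi_b$ on $L^2(T\mathcal M)$ with trace $d$ and $\sum_b\|\nabla\xi_b\|_{L^2}^2<\infty$. Denote (5) by $f(A;a,W)$. In terms of the eigenpairs of $q_{a,W}$, it equals $\sum_j\lambda_j\langle A\varphi_j,\varphi_j\rangle$. Its minimum over $\mathcal D$ is therefore $d\lambda(a,W)\le d\ell$. Since $\lambda_j\to\infty$, its sublevel sets are compact in trace norm.

Given $\epsilon>0$ and finitely many pairs in $\mathcal A$, some $A$ has $f\le d\ell+\epsilon$ for all of them. Otherwise, separate the convex set of value vectors from the orthant $\{x:x_i\le d\ell+\epsilon\text{ for all }i\}$. This yields a convex combination of the pairs for which $f\ge d\ell+\epsilon$ throughout $\mathcal D$, which is impossible because $\mathcal A$ is convex. By compactness, a single $A$ satisfies $f\le d\ell$ for all pairs.

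As $W$ ranges over a linear space, (5) forces $\int\operatorname{tr}(WS)=0$ for every allowed $W$. So $S$ is a constant multiple of $I$ almost everywhere, and the trace condition gives $S=I$. Varying $a$ then gives $G\preceq\ell I$ almost everywhere. The fields consequently have Lipschitz representatives with
$$\sum_b|\xi_b(q)-\Gamma_p^q\xi_b(p)|^2\le\ell\,\mathrm{dist}(p,q)^2.$$
By continuity, $\omega_pu=(\langle\xi_b(p),u\rangle)_b$ is an isometry at every $p$, and (1) gives $\Lambda\le\ell/(2d)$. Since $\chi$ is linear in $K$, averaging $K$ over the compact isometry group preserves this bound.

*Irreducible isotropy.* Use an orthonormal basis of the lowest eigenspace, multiplied by $\sqrt{d/J}$. The tensors $S$ and $G$ are invariant, hence constant multiples of $I$. Integrating their traces gives $S=I$ and $G=\lambda(I,0)I$, which matches the lower bound for the pair $(I,0)$. ∎

**Proof of Theorem 3.6.**

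*Step 1: the operator $\Omega$.* Fix $o\in\mathcal M$ and put $E=T_o\mathcal M$. The formula $R(u,w)v=-[[u,w],v]$ and negativity of the Killing form on the isotropy algebra give skew endomorphisms $L_\alpha$ in that algebra with
$$R_{ikjl}=\sum_\alpha\langle L_\alpha e_i,e_k\rangle\langle L_\alpha e_j,e_l\rangle.$$
Hence $\Omega=\sum L_\alpha\otimes L_\alpha$ and $-\sum L_\alpha^2=\rho I$. In particular, $\Omega$ is self-adjoint, commutes with transposition, and satisfies $\Omega g=\rho g$. Testing it on $u\otimes u-v\otimes v$ for orthonormal $u,v$ gives $\theta\ge|\sec(u,v)|$, so $\theta>0$. For skew $S$, the first Bianchi identity gives
$$2\langle\Omega S,S\rangle=\sum R_{ijkl}S_{ij}S_{kl}=\sum_\alpha\Big(\sum_{i,j}\langle L_\alpha e_i,e_j\rangle S_{ij}\Big)^2\ge0.$$

*Step 2: a sum of squares.* Define
$$b_1(S)=\langle S,S^\top\rangle-(\operatorname{tr}S)^2,\qquad b_2(S)=\langle\Omega S,S\rangle,$$
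$$\mathcal Q(S)=|S|^2+(\gamma-1)b_1(S)+\frac\gamma\theta b_2(S).$$
Let $S^a$ be the skew part of $S$, let $S^0$ be its symmetric trace-free part, and put $z=(\operatorname{tr}S)^2/d$. Then
$$|S|^2=|S^a|^2+|S^0|^2+z,\qquad b_1=|S^0|^2-|S^a|^2-(d-1)z,$$
$$b_2=\langle\Omega S^a,S^a\rangle+\langle\Omega S^0,S^0\rangle+\rho z.$$
The coefficient of $z$ in $\mathcal Q$ is $d-\gamma(d-1-\rho/\theta)=0$. Therefore
$$\mathcal Q(S)=(2-\gamma)|S^a|^2+\frac\gamma\theta\langle\Omega S^a,S^a\rangle+\frac\gamma\theta\langle(\Omega+\theta)S^0,S^0\rangle.\tag{6}$$
The hypothesis says $\gamma\le2$, so $\mathcal Q\ge0$.

Extend these forms to $\mathcal H$-valued tensors by summing over coordinates. We may assume $\Lambda(C)<\infty$, so (4) holds. Contracting it with $\delta_{ij}\delta_{kl}$ and with $R_{ikjl}$ gives
$$b_1(T)=d\rho,\qquad b_2(T)=-\tfrac12|R|^2.\tag{7}$$
Thus, almost everywhere,
$$2d^2\Lambda(C)\ge|T|^2=d\beta+\mathcal Q(T),\tag{8}$$
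which proves item 1.

Under the hypothesis of item 2, $T$ is symmetric and $\mathcal Q(T)=0$. The quadratic form $|T(u,\cdot)|^2$ is invariant, so it equals $\beta|u|^2$. Lemma A.1 gives $\Lambda=\beta/(2d)$.

*Step 3: uniqueness.* Now $\gamma<2$. By (6), the kernel $\mathcal Z$ of $\mathcal Q$ is the sum of $\mathbb Rg$ and the symmetric $(-\theta)$-eigenspace. It is a parallel subbundle.

Let $K,K'$ be the kernels of two intrinsic covariances attaining the bound. For $v\in E$, the one-form $\zeta_v=K(v,\cdot)-K'(v,\cdot)$ is locally Lipschitz and vanishes at $o$. Equality in (8) gives $\nabla\zeta_v\in\mathcal Z$ almost everywhere.

It follows that $\int\mathcal Q(\nabla\zeta_v,\nabla\eta)=0$ for every smooth compactly supported one-form $\eta$. Each of $b_1,b_2$ has the form $\sum B_{ikjl}S_{ij}S_{kl}$ with $B$ parallel and skew in $i,k$. After integration by parts, these terms involve only commutators of covariant derivatives, which have order zero. Hence $\zeta_v$ weakly solves
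$$\nabla^*\nabla\zeta_v=M\zeta_v$$
for a parallel endomorphism $M$. The metric is analytic, so $\zeta_v$ is analytic by elliptic regularity.

Suppose some $\zeta_v$ is nonzero. Let $l-1\ge1$ be the least order of vanishing at $o$ over all $v$, and take the terms of degree $l-1$ in normal coordinates. Their Euclidean derivatives lie in $\mathcal Z_o$ and are therefore symmetric. So these terms equal $dP_v$ for homogeneous polynomials $P_v$ of degree $l$, with $\operatorname{Hess}P_v\in\mathcal Z_o$. The map $v\mapsto P_v$ is linear, nonzero and equivariant under the isotropy group.

The lowest-order part of the elliptic equation says that the Euclidean Laplacian of $P_v$ is constant. This constant is an invariant linear function of $v$, so it is zero. Thus $\operatorname{Hess}P_v$ lies in the $(-\theta)$-eigenspace.

View $P_v$ as a symmetric tensor in $E^{\otimes l}$. Then $\Omega$, applied to any two slots, multiplies it by $-\theta$. On $E^{\otimes l}$ the Casimir operator is
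$$-\sum_\alpha\Big(\sum_{i=1}^lL_\alpha^{(i)}\Big)^2=l\rho-\sum_{i\ne j}\Omega^{(ij)},$$
so it multiplies $P_v$ by $l\rho+l(l-1)\theta$. By equivariance it also multiplies $P_v$ by $\rho$, its value on $E$. This contradicts $l\ge2$. All $\zeta_v$ therefore vanish, and homogeneity gives $K=K'$. ∎

## C Proofs for the Examples

### C.1 Symmetric Positive Definite Matrices

**Proof of Theorem 4.2.** The space $\mathcal P_m$ is the Riemannian product of a line, with coordinate $m^{-1/2}\log\det P$, and the irreducible symmetric space $\mathcal S=\{\det P=1\}$. The dimension of $\mathcal S$ is $N=(m-1)(m+2)/2$, and $E=T_I\mathcal S$ consists of the trace-free symmetric matrices.

*Step 1: validity and invariance.* For invertible $A$, the map $x\mapsto Ax/|Ax|$ sends the law $f_P$ to $f_{APA^\top}$. So both sides of (2) are invariant under congruence, and it suffices to check (2) at $P=I$. For standard Gaussian $z$, the gamma integral gives
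$$\mathbb E(z^\top Q^{-1}z)^{-m/4}\propto\int_0^\infty t^{m/4-1}\det(I+tQ^{-1})^{-1/2}\,dt.$$
Independence of $|z|$ and $z/|z|$ proves (2) up to a constant, which is fixed by $\phi(I,I)=1$.

By (2) and the substitution $t\mapsto1/t$, $\phi(P^{-1},Q^{-1})=\phi(P,Q)$. Also $f_{cP}=f_P$. The isometries of $\mathcal P_m$ are generated by congruences, inversion and $P\mapsto(\det P)^{-2/m}P$ (Dolcetti and Pertici, 2019). They preserve $\phi$ and change $\log\det$ only by a sign and a constant, so they preserve $K^\star$.

Put $F(P)=c_m\sqrt{f_P}\in L^2(\mathbb S^{m-1})$, where $c_m^2=8(m+2)/m$, and write $q_U(x)=x^\top Ux$. Differentiating along the geodesic $e^{tU}$, for $U\in E$, gives
$$dF(U)=\frac{c_mm}4q_U,\qquad T(U,U)=\frac{c_mm}4\Big(\frac{m+4}4q_U^2-q_{U^2}\Big).\tag{9}$$
Since $\int q_U^2=2|U|^2/(m(m+2))$, the map $F$ is an isometric immersion of $\mathcal S$ at $I$, and everywhere by invariance. Thus $C^\star$ is the covariance of the isometric immersion $(F,m^{-1/2}\log\det)$ of $\mathcal P_m$.

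*Step 2: the constants of $\mathcal S$.* Here $R(U,W)V=-\frac14[[U,W],V]$. We may take $L_\alpha=\frac12\operatorname{ad}A_\alpha$, where the $A_\alpha$ are the matrices $(E_{ab}-E_{ba})/\sqrt2$, $a<b$. Since $\sum[A_\alpha,[A_\alpha,U]]=-mU$ on $E$, we get $\rho=m/4$.

On $\mathbb R^m\otimes\mathbb R^m$ we have $\sum A_\alpha\otimes A_\alpha=\frac12(\mathsf c-\mathsf s)$. Here $\mathsf s$ swaps the factors, and $\mathsf c(B)=(\operatorname{tr}B)I$ is PSD. Therefore, on $E\otimes E\subset(\mathbb R^m)^{\otimes4}$,
$$\Omega=\frac18\sum_{i\in\{1,2\}}\sum_{j\in\{3,4\}}(\mathsf c_{ij}-\mathsf s_{ij})\succeq-\frac12.$$
The value $-\frac12$ is attained on the totally symmetric trace-free four-tensors. So $\theta=\frac12$ and $N=(m-1)(1+\rho/\theta)$. The hypothesis of Theorem 3.6 holds on $\mathcal S$ for $m\ge3$, strictly for $m\ge4$.

*Step 3: equality on $\mathcal S$.* Let $\mathcal H_j$ be the spherical harmonics of degree $j$. By (9), $T$ takes values in $\mathcal H_0\oplus\mathcal H_2\oplus\mathcal H_4$. Its $\mathcal H_2$ component vanishes, because $\mathcal H_2=dF(E)$ is the tangent space. Its $\mathcal H_0$ component is an invariant form, hence a multiple of the metric.

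For $y\in\mathcal H_4$, the form $\langle T(U,V),y\rangle$ is proportional to $\int q_Uq_Vy$, and so corresponds to the four-tensor $\int x^{\otimes4}y(x)$. This tensor is totally symmetric. It is trace-free because $y$ is orthogonal to all quadratics. Hence $C_F$ attains the bound of Theorem 3.6.

To evaluate the bound, take an orthonormal basis $(U_i)$ of $E$. Then $\sum q_{U_i}^2=1-1/m$ and $\sum U_i^2=(N/m)I$, so (9) gives $\operatorname{tr}T=-c_mm(m-1)/16$. Since $T$ is symmetric, (7) and (8) yield
$$\beta=\rho+\frac{|\operatorname{tr}T|^2}N=\frac m4+\frac{m(m-1)}{16}=\frac{m(m+3)}{16}.$$

*Step 4: passage to $\mathcal P_m$.* The line contributes nothing to the second fundamental form. With $2d=m(m+1)$, Lemma A.1 gives $\Lambda(C^\star)=\beta/(2d)=(m+3)/(16(m+1))$.

Let $C$ be any intrinsic valid covariance. Restricting its kernel to $T\mathcal S$ gives an intrinsic valid covariance $C_{\mathcal S}$. Let $e$ be the parallel unit normal of $\mathcal S$. For $p,q\in\mathcal S$,
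$$2d(1-\chi(p,q))=2N(1-\chi_{\mathcal S}(p,q))+|\omega_qe-\omega_pe|^2.\tag{10}$$
Hence $2d\Lambda(C)\ge2N\Lambda(C_{\mathcal S})\ge\beta$, proving item 1.

If equality holds and $m\ge4$, then $C_{\mathcal S}=C_F$ by Theorem 3.6. The first term on the right of (10) is then $(\beta+o(1))\,\mathrm{dist}(p,q)^2$ as $q\to p$. So $\omega e$ has zero derivative along $\mathcal S$. It is a constant unit vector, orthogonal to every $\omega_p(T_p\mathcal S)$. This gives $K=K^\star$ over $\mathcal S$, and by invariance over every level set of the determinant. Finally, $C^\star(cX,Y)=C^\star(X,Y)$, and a suitable $c$ matches the determinants of the means. Item 2 follows.

*Step 5: the uniform bound.* Let $U\in E$ be a unit vector and put $\tau=\operatorname{tr}U^4\le1$. For standard Gaussian $z$, the expectations of $q_U^4$, $q_U^2q_{U^2}$ and $q_{U^2}^2$ are $12+48\tau$, $2+8\tau$ and $1+2\tau$. The spherical mean of a homogeneous polynomial of degree $2j$ is its Gaussian mean divided by $m(m+2)\cdots(m+2j-2)$. Substituting in (9),
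$$|T(U,U)|^2=\frac{3(m+4)+4m\tau}{8(m+6)}\le\frac78.$$
Polarization extends the bound to $|T(U,V)|^2$ for unit $U,V$. Lemma A.1 gives $D(C^\star)\le7/16$. The lower bound $1/8$ in Table 1 follows from Theorem 3.4, since $\sup|\sec|=1/2$. ∎

### C.2 Sphere and Kendall's Shape Space

The least eigenvalue of the Hodge Laplacian on one-forms is $d$ on $\mathbb S^d$ and $4(k-1)$ on $\mathbb CP^{k-2}$. On $\mathbb S^d$ with $d\ge3$, its eigenspace consists of the differentials of linear functions (Ikeda and Taniguchi, 1978). Subtracting the Ricci constants $d-1$ and $2(k-1)$ gives $\lambda(I,0)=1$ and $\lambda(I,0)=2(k-1)$. Theorems 3.4 and 3.5 now give all four lower bounds.

**Proof of Proposition 4.1.** For the inclusion $\omega_pv=v$, the operator $\omega_\mu^*\omega_\nu\Gamma_\mu^\nu$ equals $\cos r$ along the geodesic and $1$ across it. Thus $1-\chi=(1-\cos r)/d$ and $\Lambda=1/(2d)$.

For any minimizer, equality in the lower bound of Theorem 3.5 places every coordinate of $\omega$ in the lowest eigenspace. If $d\ge3$, $\omega$ is then the restriction of one linear map on $\mathbb R^{d+1}$. This map is isometric on every hyperplane, hence isometric, which proves uniqueness.

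For $\omega_pv=p\wedge v$, the same operator equals $1$ along the geodesic and $\cos r$ across it. The average of the two kernels gives $\cos^2(r/2)\,\mathrm{Cov}$, with $D=\sup_r\sin^2(r/2)/r^2=1/4$. ∎

**Proof of Proposition 4.3.** For a horizontal vector $u$ at $z$, put $\omega_{[z]}u=uz^*$, using the real Frobenius inner product. This is an isometry and does not depend on the phase of the representative. Its kernel $\operatorname{Re}[(u^*v)(w^*z)]$ is invariant under unitary maps and conjugation, and gives the stated covariance.

Write $w=z\cos r+e\sin r$. Transport sends $ce$ to $c(e\cos r-z\sin r)$ for $c\in\mathbb C$, and fixes vectors complex-orthogonal to $z$ and $e$. So $\omega_\mu^*\omega_\nu\Gamma_\mu^\nu$ equals $\cos^2r$ on $\mathbb Ce$ and $\cos r$ on its complement. It follows that $D=1$ and
$$\Lambda=\sup_r\frac{\sin^2r+(k-3)(1-\cos r)}{(k-2)r^2}=\frac{k-1}{2(k-2)}.\qquad∎$$

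### C.3 Hyperbolic Space

**Proof of Proposition 4.4.** The first identity in (7) needs no dimension condition. It gives
$$|T|^2=d(d-1)+2|T^a|^2+|\operatorname{tr}T|^2.$$
So intrinsic covariances have $\Lambda\ge(d-1)/(2d)$, and equality requires $T$ to be symmetric and trace-free.

To attain the bound, let $\sigma_p$ be harmonic measure on the boundary of the ball model, seen from $p$. On smooth signed measures of total mass zero, consider the form
$$-\iint\log|x-y|\,d\sigma(x)\,d\sigma'(y).$$
It is positive definite, because $-2\log|x|=\int_0^\infty(e^{-t|x|^2}-e^{-t})\,dt/t$. It is Möbius invariant, because a Möbius map changes $\log|x-y|$ by a function of $x$ plus a function of $y$.

The map $F(p)=\sigma_p-\sigma_0$ into the completion is smooth, nonconstant and harmonic. It pulls back an invariant metric, so after rescaling it is an isometric immersion. Its $T$ is symmetric and trace-free, and by isotropy $C_F$ attains the bound.

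For any intrinsic minimizer, $\omega$ is closed and coclosed, so $\omega=dF$ with $F$ harmonic. The quantity $\frac12|F(p)-F(q)|^2$ is a double integral of $K$ along the geodesic, so it is a function $\psi(r)$ of the distance. Its Laplacian in $q$ is $d$, which means
$$\psi''+(d-1)\coth r\,\psi'=d,\qquad\psi(0)=\psi'(0)=0.$$
This determines $\psi$, and $K=-\partial_p\partial_q\psi(\mathrm{dist}(p,q))$ is the stated kernel.

Finally, let $D(C)<\infty$ and let $T^s$ be the symmetric part of $T$. As in Petrunin (2023), average $|T(u,u)|^2$ over unit $u$. By (7), the result is
$$\frac{2|T^s|^2+|\operatorname{tr}T|^2}{d(d+2)}\ge\frac{2(d-1)}{d+2}.$$
For the harmonic immersion, equality holds and $|T(u,u)|$ is constant. Polarization and Lemma A.1 show that the least value of $D$ is $(d-1)/(d+2)$. ∎

## D Consistency and Asymptotic Normality Proof

**Proof of Proposition 3.7.** Under the stated hypotheses, $\hat\mu_a\to\mu_a$ almost surely and
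$$\log_{\mu_a}\hat\mu_a=H_a^{-1}\frac1n\sum_i\log_{\mu_a}X_{ai}+o_p(n^{-1/2})$$
(Bhattacharya and Patrangenaru, 2003, 2005). The function $h_{ab}(p,q)=K(\log_pX_a,\log_qX_b)$ has uniformly bounded derivatives up to order two near $(\mu_a,\mu_b)$. The strong law therefore gives consistency. A Taylor expansion shows that $\widehat C_{ab}-C(X_a,X_b)$ is, up to $o_p(n^{-1/2})$, the sample mean of
$$h_{ab}(\mu_a,\mu_b)-C(X_a,X_b)+(\partial_p\mathbb Eh_{ab})[H_a^{-1}\log_{\mu_a}X_a]+(\partial_q\mathbb Eh_{ab})[H_b^{-1}\log_{\mu_b}X_b].$$
These variables are bounded and centered, so the multivariate central limit theorem applies. ∎
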